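# A Short Proof of the Equilibrium Theorems for Irreducible Matrix Games Repeated Until Collision

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Repeated-Until-Collision (RUC) game, two players repeat a game with non-negative payoff matrices until they choose the same action. Murhekar and Sharma proved that, when both matrices are irreducible, Perron vectors form a stationary Nash equilibrium. They also proved that if the game is moreover zero-sum, every equilibrium is equivalent to this one. We derive both results from a single identity: when a collision is certain to occur, lowering the diagonal of a payoff matrix by $\lambda$ lowers the total payoff by exactly $\lambda$. Existence is the case where every term of the resulting sum vanishes, and uniqueness is the case where one term survives. We also give short proofs of their criterion for uniqueness among stationary strategies and of their approximation bound. Finally, a game with positive $3\times3$ matrices shows that uniqueness up to equivalence can fail without the zero-sum assumption, which answers a question of theirs.

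## 1 Introduction

Repeating a matrix game lets each player react to everything that has happened so far. A proposed equilibrium must therefore be tested against a very large set of deviations, and a uniqueness proof must exclude an equally large set of candidates.

This paper concerns the *Repeated-Until-Collision* (RUC) games of Murhekar and Sharma [7]. Such a game is specified by non-negative $n\times n$ matrices $A$ and $B$. In each round a *max player* and a *min player* simultaneously select actions $i,j\in\{1,\dots,n\}$. The former scores $A_{ij}$ and the latter pays $B_{ij}$. Play stops after the first round with $i=j$, called a *collision*. The max player seeks a large expected total score, and the min player a small expected total cost. Hand cricket and repeated hide-and-seek are examples with $A=B$.

**Equilibria without recursion.** The analysis in [7] conditions on the first round and studies the strategies that remain afterwards. The equilibrium it finds is just a pair of eigenvectors, which suggests the following question.

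> *Can existence and uniqueness be read directly from the eigenvector equations, even when strategies depend on the history?*

They can, because a game that ends contains exactly one collision. Its total score under $A$ therefore equals $\lambda$ plus its total score under $A-\lambda I$. When $\lambda$ is the Perron root, a player who uses the appropriate Perron vector makes each round of the shifted game worth zero in expectation, whatever the opponent does.

### 1.1 Our Results

A strategy is *stationary* if it draws every action independently from one fixed distribution, and we identify it with that distribution. The *stationary RUC (SRUC) game* permits only these strategies.

**Definition 1.** For a non-negative $n\times n$ matrix $C$, the digraph $\operatorname{graph}(C)$ on $\{1,\dots,n\}$ has an edge $(i,j)$ whenever $i\ne j$ and $C_{ij}>0$. We call $C$ *irreducible* if this digraph is strongly connected.

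For irreducible $A$ and $B$, let $\rho_A,\rho_B$ be their Perron roots. Let $x^*,y^*$ be the positive probability vectors satisfying
$$Ay^*=\rho_Ay^*,\qquad B^Tx^*=\rho_Bx^*.$$

The next three theorems are due to Murhekar and Sharma [7, Theorems 1–3 and Section 4.3, arXiv numbering]. Theorem 2 is the main one.

**Theorem 1.** *If $A$ and $B$ are irreducible, then $(x^*,y^*)$ is a Nash equilibrium (NE) of the SRUC game $(A,B)$. It is the only one if and only if $\operatorname{graph}(A)\subseteq\operatorname{graph}(B)$.*

**Theorem 2.** *Let $A$ and $B$ be irreducible, and allow arbitrary randomized, history-dependent strategies.*

*(a) Every strategy of the max player has expected score $\rho_A$ against $y^*$, and every strategy of the min player has expected cost $\rho_B$ against $x^*$. Hence $(x^*,y^*)$ is an NE of both the RUC game and the SRUC game $(A,B)$.*

*(b) If $A=B$, then in every NE of the RUC game the two strategies are equivalent to $x^*$ and $y^*$, respectively.*

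Equivalent strategies, defined in Section 4.1, are those that produce the same observable play. The third theorem permits errors in the equilibrium vectors.

**Theorem 3.** *Let $A,B$ be non-negative, and let $(x,y)$ be a stationary NE with full support, of either the RUC or the SRUC game. Let $0\le\delta<1$, and let $\hat x,\hat y$ be probability vectors with $|\hat x_i-x_i|\le\delta x_i$ and $|\hat y_i-y_i|\le\delta y_i$ for all $i$. Then $(\hat x,\hat y)$ is a $\frac{4\delta}{(1-\delta)^2}$-approximate NE of both games.*

Our contribution is the proofs. Their only outside ingredient is the Perron–Frobenius theorem, which [7] also uses. The savings are as follows.

- **Existence.** The original proof constructs conditional "residual" strategies and establishes a payoff recurrence for them. It then bounds the payoff from above by induction on the horizon, and from below by a separate argument with near-optimal strategies. We make one substitution in an identity (Lemma 7), which is itself the difference of two sums.
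- **Zero-sum uniqueness.** The original proof takes seven further lemmas [7, Appendix C.3]. It relies on Theorem 1, on a composition rule for residual strategies, and on showing that residuals of an equilibrium again form an equilibrium. We need none of these, and apply the same identity once for each player.
- **Stationary uniqueness.** One pair of inequalities (Lemma 6) replaces the separate arguments about supports and ratios of sums in [7, Lemmas 10–13].

The proof of Theorem 2 uses only Sections 2 and 4.

It is asked in [7, Section 5] whether Theorem 2(b) extends beyond zero-sum games. Appendix A shows that it does not, even when every entry of $A$ and $B$ is positive.

### 1.2 Related Work

The only earlier proof of these theorems that we know is the one in [7]. From it we take the equilibrium itself, as well as the finiteness argument and the pure equilibrium in Section 3.2. That paper also tests a zero-sum equilibrium by altering the first move of a Perron strategy. Our identity allows this test to be made directly at any history.

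An RUC game is a stochastic game with one non-terminal state. Shapley [10] treated zero-sum stochastic games in which every pair of actions stops play with positive probability, and noted that a single state gives a ratio of bilinear forms. His stopping hypothesis fails here. Bellman [1] and Blackwell [2] related the Perron root to minimax problems, and the use of the matrix game $A-\lambda I$ goes back to this line of work. For general positive zero-sum stochastic games, Flesch, Predtetchinski and Sudderth [3] characterize the strategies that are optimal in every subgame.

The devices we combine are standard. Describing a randomized strategy by its conditional action probabilities is due to Kuhn [4]. The diagonal shift is a one-state instance of potential-based reward shaping [8, 5]. Lemma 5 is a form of the subinvariance theorem for non-negative matrices [9]. We prove each in the form needed.

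## 2 Preliminaries

**Notation.** Let $\Delta_n$ be the set of probability vectors in $\mathbb R^n$. Vector inequalities are entrywise, so $z>0$ means that $z\in\Delta_n$ has full support. Call $w$ *one-signed* if $w\ge0$ or $w\le0$. Clearly,
$$z>0,\quad w\text{ one-signed},\quad z^Tw=0\quad\Longrightarrow\quad w=0.\tag{1}$$

**Nash equilibrium.** For $C\in\{A,B\}$, let $e^{(C)}(f,g)\in[0,\infty]$ be the expected total payoff under $C$ when the max player uses $f$ and the min player uses $g$. The pair $(f,g)$ is an *$\varepsilon$-approximate NE* if all permitted strategies $f',g'$ satisfy
$$e^{(A)}(f',g)\le(1+\varepsilon)\,e^{(A)}(f,g),\qquad e^{(B)}(f,g)\le(1+\varepsilon)\,e^{(B)}(f,g').$$
An *NE* is the case $\varepsilon=0$.

**Perron vectors.** We use the following part of the Perron–Frobenius theorem.

**Theorem 4** (see [6, Chapter 8]). *For an irreducible non-negative matrix $C$, there are $\rho\ge0$ and positive vectors $\ell,r\in\Delta_n$ such that $r$ spans the kernel of $C-\rho I$ and $\ell$ spans the kernel of $(C-\rho I)^T$.*

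These are the Perron root and the left and right Perron vectors of $C$.

**Lemma 5.** *In this setting, let $z\in\Delta_n$. If $(C-\rho I)z$ is one-signed, then $z=r$. If $(C-\rho I)^Tz$ is one-signed, then $z=\ell$. In particular, $r$ and $\ell$ are the only eigenvectors in $\Delta_n$ of $C$ and $C^T$, respectively.*

*Proof.* Since $\ell^T(C-\rho I)z=0$, (1) gives $(C-\rho I)z=0$, so $z=r$. The second claim is symmetric. For the last claim, note that $(\lambda-\rho)z$ is one-signed for every real $\lambda$. ∎

## 3 Nash Equilibria in Stationary RUC Games

This section proves Theorem 1. Under stationary strategies $x,y$, round $t+1$ is reached with probability $(1-x^Ty)^t$. Therefore
$$e^{(C)}(x,y)=\sum_{t\ge0}(1-x^Ty)^t\,x^TCy=\frac{x^TCy}{x^Ty},\tag{2}$$
where $0/0=0$ and $c/0=\infty$ for $c>0$.

### 3.1 Existence of Nash Equilibrium

By (2), $e^{(A)}(x,y^*)=\rho_A$ and $e^{(B)}(x^*,y)=\rho_B$ for all $x,y\in\Delta_n$. So $(x^*,y^*)$ is an NE of the SRUC game.

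### 3.2 Uniqueness of Nash Equilibrium

We first record what deviations to a single action imply.

**Lemma 6.** *Let $A,B$ be non-negative, and let $(x,y)$ be an NE of the SRUC game with finite score $a$ and finite cost $b$. Then*
$$Ay\le ay,\qquad B^Tx\ge bx.$$
*The first is an equality if $x>0$, and the second is an equality if $y>0$.*

*Proof.* Always playing $i$ scores $(Ay)_i/y_i\le a$. Hence $(Ay)_i\le ay_i$, including when $y_i=0$, because $a$ is finite. Always playing $j$ costs $(B^Tx)_j/x_j\ge b$. Hence $(B^Tx)_j\ge bx_j$, which is trivial when $x_j=0$.

If $x>0$ or $y>0$, then $x^Ty>0$, and (2) gives $x^T(Ay-ay)=0=y^T(B^Tx-bx)$. Now apply (1). ∎

*Proof of the uniqueness criterion.* Suppose $\operatorname{graph}(A)\subseteq\operatorname{graph}(B)$, and let $(x,y)$ be an NE with score $a$ and cost $b$. Since the min player could switch to $y^*>0$, we have $b<\infty$. If $a=\infty$, then $x^Ty=0$ and $x_iA_{ij}y_j>0$ for some $i\ne j$. But then $B_{ij}>0$, which makes $b=\infty$. So $a<\infty$ too, and Lemma 6 applies.

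Since $Ay\le ay$, a zero entry $y_i$ forces $y_j=0$ along every edge $(i,j)$ of $\operatorname{graph}(A)$. Strong connectivity and $y\neq0$ thus give $y>0$. Hence $B^Tx=bx$, and Lemma 5 gives $x=x^*>0$. This in turn gives $Ay=ay$, so $y=y^*$.

Conversely, suppose $(i,j)$ is an edge of $\operatorname{graph}(A)$ but not of $\operatorname{graph}(B)$. Playing $(i,j)$ forever gives score $\infty$ and cost $0$, which neither player can improve. This NE lacks full support, so it differs from $(x^*,y^*)$. ∎

## 4 Nash Equilibria in General RUC Games

We now allow all strategies, and begin by writing the payoff as a sum over histories.

### 4.1 Strategy Space

A *history* is a finite sequence $h=((i_1,j_1),\dots,(i_k,j_k))$ with $i_t\ne j_t$ for all $t<k$. Its prefix of length $t$ is $h_t$. Let $H$ be the set of histories with no collision at all, including the empty one.

In [7], a strategy is a random function $F$ from finite lists of the opponent's actions to actions, and the two players' functions are independent. For the max player, let $q_F(h)$ be the probability of the event
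$$F(j_1,\dots,j_{t-1})=i_t\quad\text{for all }t\le k.$$
For the min player, exchange the roles of $i$ and $j$. Strategies $F,F'$ are *equivalent* if $q_F(h)=q_{F'}(h)$ for every history $h$. (Histories are the "collision-consistent pairs" of [7], where $i_t=j_t$ in the definition is a misprint for $i_t\ne j_t$.)

For $h\in H$, let $f(h)\in\Delta_n$ be the distribution of $F(j_1,\dots,j_k)$ given the displayed event, chosen arbitrarily if $q_F(h)=0$. By the chain rule, every history satisfies
$$q_F(h)=\prod_{t=1}^k f(h_{t-1})_{i_t}.\tag{3}$$
Conversely, every map $f:H\to\Delta_n$ satisfies (3) for some strategy $F$: draw an action from $f(h)$ independently for each $h$ in the countable set $H$, and play according to these draws.

We may therefore describe the players' strategies $F,G$ by maps $f,g:H\to\Delta_n$. By (3), a strategy whose map is constantly $x$ is equivalent to the stationary strategy $x$.

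**Expected payoff.** By independence, play passes through $h\in H$ with probability
$$p(h)=q_F(h)\,q_G(h)=\prod_{t=1}^k f(h_{t-1})_{i_t}\,g(h_{t-1})_{j_t}.$$
Given $h$, the next two actions are independent with distributions $f(h)$ and $g(h)$. Adding the non-negative expected payoffs of all rounds gives
$$e^{(C)}(f,g)=\sum_{h\in H}p(h)\,f(h)^TC\,g(h).\tag{4}$$

### 4.2 Existence of Nash Equilibrium

The rest of this section rests on the following identity.

**Lemma 7** (diagonal shift). *Suppose one of $f,g$ equals a fixed vector $z>0$ at all but finitely many $h\in H$. Then for $C\in\{A,B\}$ and every real $\lambda$,*
$$e^{(C)}(f,g)=\lambda+\sum_{h\in H}p(h)\,f(h)^T(C-\lambda I)\,g(h).\tag{5}$$

*Proof.* From some round on, each round is a collision with conditional probability $f(h)^Tg(h)\ge\min_iz_i>0$. So the expected number of rounds, $\sum_hp(h)$, is finite, and the series converge absolutely. In particular, with probability one there is exactly one collision, that is,
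$$1=\sum_{h\in H}p(h)\,f(h)^Tg(h).$$
Subtract $\lambda$ times this equation from (4). ∎

*Proof of Theorem 2(a).* In (5), take $g=y^*$, $C=A$ and $\lambda=\rho_A$. Every term of the sum vanishes, so $e^{(A)}(f,y^*)=\rho_A$ for all $f$. Taking $f=x^*$, $C=B$ and $\lambda=\rho_B$ likewise gives $e^{(B)}(x^*,g)=\rho_B$ for all $g$. ∎

For approximate eigenvectors, we instead choose $\lambda$ so that all terms have the same sign.

*Proof of Theorem 3.* Under either hypothesis, $(x,y)$ is an NE of the SRUC game. Its payoffs $a,b$ are finite by (2), so Lemma 6 gives $Ay=ay$ and $B^Tx=bx$. Put $\kappa=(1+\delta)/(1-\delta)$. From $0<(1-\delta)y\le\hat y\le(1+\delta)y$ we obtain
$$\kappa^{-1}a\hat y\le(1-\delta)ay\le A\hat y\le(1+\delta)ay\le\kappa a\hat y.$$
Apply (5) with $g=\hat y$ and $C=A$. All terms of the sum are non-negative for $\lambda=a/\kappa$ and non-positive for $\lambda=\kappa a$. So $e^{(A)}(f,\hat y)\in[a/\kappa,\kappa a]$ for every $f$. Symmetrically, $e^{(B)}(\hat x,g)\in[b/\kappa,\kappa b]$ for every $g$. A deviation from $(\hat x,\hat y)$ thus changes the deviator's payoff by a factor of at most $\kappa^2=1+4\delta/(1-\delta)^2$. ∎

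### 4.3 Uniqueness of Nash Equilibrium up to Equivalence

If a player uses her Perron vector at every history but one, only that history contributes to the sum in (5).

*Proof of Theorem 2(b).* Write $e=e^{(A)}$, $\rho=\rho_A$ and $M=A-\rho I$. Since $A=B$, we have $M^Tx^*=0$ and $My^*=0$. Let $(f,g)$ be an NE. By part (a),
$$\rho=e(x^*,g)\le e(f,g)\le e(f,y^*)=\rho.$$

Suppose $(f(h),g(h))\ne(x^*,y^*)$ for some $h\in H$, and take a shortest such $h$. Fix actions $i$ and $j$. Let $f'$ play $i$ at $h$ and $x^*$ elsewhere, and let $g'$ play $j$ at $h$ and $y^*$ elsewhere.

Both $(f',g)$ and $(f,g')$ agree with $(x^*,y^*)$ on all shorter histories, so both reach $h$ with the same probability $\pi>0$. The equilibrium inequalities and (5) give
$$\rho\ \ge\ e(f',g)=\rho+\pi\,\big(Mg(h)\big)_i,\qquad\quad \rho\ \le\ e(f,g')=\rho+\pi\,\big(M^Tf(h)\big)_j.$$
As $i$ and $j$ were arbitrary, $Mg(h)\le0$ and $M^Tf(h)\ge0$. Lemma 5 now gives $g(h)=y^*$ and $f(h)=x^*$, a contradiction.

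So $f$ and $g$ are constantly $x^*$ and $y^*$, and equivalence follows from (3). ∎

## 5 Discussion

For irreducible matrices, existence and zero-sum uniqueness both come from evaluating (5) at the Perron root. The stopping rule enters through one fact: if the identity matrix is used as the payoff matrix, a game that ends pays exactly $1$. We have not revisited the extensions to reducible matrices and to multiple collisions in the appendices of [7].

The zero-sum assumption is used in Section 4.3 to fix the equilibrium payoff at $\rho$, and to make each player's Perron vector annihilate her own shifted payoff matrix. The example below shows that it cannot simply be dropped. We do not know a characterization of the pairs $(A,B)$ whose equilibrium is unique up to equivalence.

## Appendix A: Non-Uniqueness in a Non-Zero-Sum Game

The construction uses the familiar threat of reverting to a known equilibrium, as in folk theorems for repeated games.

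**Proposition 8.** *Let*
$$A=\begin{pmatrix}1&1&1\\1&1&1\\1&1&1\end{pmatrix},\qquad B=\begin{pmatrix}6&1&1\\1&1&1\\1&1&1\end{pmatrix}.$$
*The SRUC game $(A,B)$ has $(x^*,y^*)$ as its only NE, but the RUC game $(A,B)$ has an NE that is not equivalent to it.*

*Proof.* The first claim follows from Theorem 1. Note that $\rho_A=3$, and that $\rho_B\ge6$ because $\rho_Bx_1^*=(B^Tx^*)_1\ge6x_1^*$.

Consider a plan that cycles through three phases of one round each. In phases 1 and 2, the max player plays $1$ and the min player plays $2$. In phase 3, each plays uniformly on $\{2,3\}$. Call an action *off-plan* if the plan gives it probability zero for that player in that round. Each player follows the plan until someone has played off-plan, and thereafter uses $x^*$ or $y^*$, respectively.

Fix one player's strategy to be this one, and consider the other player. While she avoids off-plan actions, each round pays $1$ in both matrices. Collisions then occur only in phase 3, with probability $1/2$ whether she picks $2$ or $3$. So if she never plays off-plan, the expected number of remaining phase-3 rounds is $2$. Her expected remaining payoff from the start of phase 1, 2 or 3 is then $6$, $5$ or $4$, respectively.

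Now consider her expected payoff from her first off-plan action onward. Theorem 2(a) applies to any rounds after that action.

- The max player scores at most $1+\rho_A=4$.
- If the min player's action causes a collision, the collision is at $(1,1)$ and costs $6$. Otherwise she pays at least $\rho_B\ge6$.

So neither player is hurt by replacing her first off-plan action, and everything after it, with the plan. The resulting strategy never plays off-plan and has expected payoff exactly $6$, the same as the plan. Hence the two strategies form an NE. Their first actions are deterministic, so they are not equivalent to $x^*$ and $y^*$. ∎

## References

[1] R. Bellman. On an iterative procedure for obtaining the Perron root of a positive matrix. *Proceedings of the American Mathematical Society* 6, 1955. Also RAND paper P-577.

[2] D. Blackwell. Minimax and irreducible matrices. *Journal of Mathematical Analysis and Applications* 3, 1961.

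[3] J. Flesch, A. Predtetchinski and W. Sudderth. Characterization and simplification of optimal strategies in positive stochastic games. *Journal of Applied Probability* 55, 2018.

[4] H. W. Kuhn. Extensive games and the problem of information. In *Contributions to the Theory of Games II*. Princeton University Press, 1953.

[5] X. Lu, H. M. Schwartz and S. N. Givigi. Policy invariance under reward transformations for general-sum stochastic games. *Journal of Artificial Intelligence Research* 41, 2011.

[6] C. D. Meyer. *Matrix Analysis and Applied Linear Algebra*. SIAM, 2000.

[7] A. Murhekar and E. Sharma. Nash equilibria of two-player matrix games repeated until collision. In *FSTTCS 2023*, LIPIcs 284, 18:1–18:17. Full version: arXiv:2309.15870.

[8] A. Y. Ng, D. Harada and S. Russell. Policy invariance under reward transformations: theory and application to reward shaping. In *International Conference on Machine Learning (ICML)*, 1999.

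[9] E. Seneta. *Non-negative Matrices and Markov Chains*, second edition. Springer, 1981.

[10] L. S. Shapley. Stochastic games. *Proceedings of the National Academy of Sciences* 39(10):1095–1100, 1953.
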